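# Why Diversity Fosters Learning: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cunha and Monte [2023] show that a continuum of players with diverse preferences, who face a two-armed bandit and sample one another's actions, eventually learn the state of the world. We give a short, self-contained proof. It rests on a single incentive constraint: no player gains by giving up an arm for good. We do not need to show that play becomes myopic, that players settle on an arm, or that the shares of the arms converge. As a by-product, one of the three original assumptions, that almost no player is indifferent between the arms, can be dropped.

**Keywords:** Two-armed bandit; Social learning; Diversity; Complete learning

**JEL Codes:** C73, D82, D83

## 1 Introduction

A player who experiments alone may abandon the better of two arms and never discover her mistake (Rothschild [1974]). Watching others who share her preferences need not help, since all of them may end up on the same inferior arm (Aoyagi [1998], Camargo [2014]). Cunha and Monte [2023] prove that diversity of preferences removes this failure: in every equilibrium of their model, beliefs converge to the truth.

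Their proof starts by describing long-run behavior. Actions become myopically optimal, so players settle on one arm, and so the shares of the arms converge. An induction over states then alternates between showing that limit choices are efficient and showing that a further state is identified. The argument has eight lemmas, three of which are imported from earlier papers without proof.

We show that this description of long-run behavior can be skipped. A player who keeps using an arm learns its quality. She also detects any difference between two states in the shares of the arms, unless that difference vanishes over time. Call the set of states that survive both tests a *cell*. Since she could quit the arm once a given cell looks likely, her late use of the arm in that cell cannot lose money on average. We apply this inequality, once for each arm, at a lowest state that shares a cell with another state. It implies that two population shares that should add up to one add up to less. Hence every cell is a single state, which is complete learning.

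The proof has three short lemmas. Its only outside inputs are the strong law of large numbers, Lévy's martingale convergence theorem, bounded convergence and Fatou's lemma. It gives the full theorem, and it does so without the assumption that ties have measure zero, which the original proof uses to make players settle.

### 1.1 Related Literature

The model and the theorem are due to Cunha and Monte [2023], who build on Aoyagi [1998] and Camargo [2014]. Theirs is the only earlier proof we know. We keep three of their ideas: that own payoffs and observed shares are the two sources of information, that one should work upward from the lowest states, and that nearly indifferent players make the shares respond to the state. Our Lemma 1 does the work of their Lemmas 1, 5 and 6, and its last step is the consistency argument of Doob [1949]. Our minimal counterexample corresponds to their induction.

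The difference lies in how optimality is used. Cunha and Monte rely on Proposition 2.1 of Rosenberg et al. [2009], by which actions taken infinitely often are myopically optimal at the limit belief (see also Mossel et al. [2018]). They also rely on the convergence of shares from Camargo [2014]. We use neither result. Deviating to a constant action from a late date on is a familiar device in this literature, and the inequality we obtain resembles an obedience constraint (Bergemann and Morris [2016]). Our contribution is to see that this inequality, written in terms of discounted frequencies, can be integrated directly over the population. It replaces Lemmas 2, 3, 4 and 7 of Cunha and Monte, their notion of efficient beliefs, and the submartingale argument in their Lemma 8.

## 2 Model

The players form a probability space $(I,\mathcal I,\lambda)$, and the arms are $k\in\{1,2\}$. The state space is $\Theta=\Theta_1\times\Theta_2$, where each $\Theta_k$ is finite and linearly ordered, and $\Theta$ carries the product order. The state $\omega$ is drawn from a common prior $\pi_1$ with full support.

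In each period $t=1,2,\dots$, player $i$ selects an arm $a_t$. If $a_t=k$ and the state is $\theta$, she receives a payoff $y_t$ from a finite set $Y^i$, with law $g^i(\cdot\mid k,\theta_k)$ and mean $r^i_k(\theta_k)$. She also sees the action of a randomly drawn player. This action is $\ell$ with probability $m_t(\ell,\theta)$, the share of the population on arm $\ell$. Given the state and her chosen arm, the two draws are independent of each other and of the past.

The advantage of arm $k$ for player $i$ is
$$d^i_k(\theta):=r^i_k(\theta_k)-r^i_{3-k}(\theta_{3-k}).$$
We make two assumptions, numbered as in Cunha and Monte [2023]. First, some players are close to indifference in every state:
$$\lambda\{i:0<d^i_k(\theta)<\varepsilon\}>0\quad\text{for all }k,\ \theta\text{ and }\varepsilon>0. \tag{A1}$$
Second, mean payoffs increase uniformly in the quality of the arm. That is, there is $c>0$ such that
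$$r^i_k(\theta'_k)-r^i_k(\theta_k)\ge c\quad\text{for all }i,\ k\text{ and }\theta'_k>\theta_k. \tag{A3}$$
We do not impose their assumption A2, which says that $\lambda\{i:d^i_1(\theta)=0\}=0$ for all $\theta$.

A strategy maps each history $h_t$, the record of the player's actions and observations before period $t$, to a lottery over arms. Together with $m=\{m_t\}$, it induces a joint law $P^i$ of the state and the infinite history. We write $P^i_\theta$ for this law conditional on $\omega=\theta$, and $\pi^i_t$ for the posterior given $h_t$. By Lévy's theorem, $\pi^i_t$ converges almost surely to the posterior $\pi^i_\infty$ given the infinite history.

Players discount by $\delta\in[0,1)$. A strategy is *optimal* if, for each $t$, it maximizes the expectation of $\sum_{s\ge t}\delta^{s-t}y_s$ among the strategies that agree with it before $t$. For $\delta>0$, this is the same as maximizing the expected discounted payoff ex ante. For $\delta=0$, it is the usual convention that the player is myopic in every period. (The original theorem needs this convention too, since play after period 1 would otherwise be unrestricted.)

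**Definition 1 (Equilibrium).** *An equilibrium consists of shares $m$ and a measurable strategy profile such that almost every player's strategy is optimal given $m$, and*
$$m_t(k,\theta)=\int_I P^i_\theta(a_t=k)\,d\lambda(i)\quad\text{for all }t,\ k,\ \theta. \tag{1}$$

## 3 Results

Our goal is to show that every state is identified, in the sense of Cunha and Monte [2023]. We get there in three lemmas, whose proofs are in the Appendix.

**Definition 2 (Identified States).** *A state $\theta$ is identified if, for every $\theta'\ne\theta$ and almost every $i$,*
$$P^i_\theta\big(\pi^i_\infty(\theta')=0\big)=P^i_{\theta'}\big(\pi^i_\infty(\theta)=0\big)=1.$$

We first group together the states that a persistent user of arm $k$ might confuse.

**Definition 3 (Cells).** *The $k$-cell of $\theta$ is*
$$C_k(\theta):=\{\theta'\in\Theta:\ \theta'_k=\theta_k\ \text{ and }\ m_t(1,\theta')-m_t(1,\theta)\to0\}.$$

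For each $k$, the $k$-cells partition $\Theta$. The shares themselves need not converge, because a gap that persists along some sequence of dates can be detected by looking only at those dates.

Let $E_k$ be the event that the player chooses arm $k$ infinitely often.

**Lemma 1 (Learning the cell).** *For any player $i$, any strategy and any $k$-cell $C$, we have $\pi^i_t(C)\to\mathbf 1\{\omega\in C\}$, $P^i$-almost surely on $E_k$.*

Next we bring in incentives. The discounted frequency with which player $i$ uses arm $k$ from period $t$ on, in state $\theta$, is
$$x^i_t(k,\theta):=(1-\delta)\sum_{s\ge t}\delta^{s-t}P^i_\theta(a_s=k)\in[0,1].$$
She could instead quit arm $k$ for good at date $t$ whenever she finds the cell $C$ more likely than not. By Lemma 1, for large $t$ this has nearly the same effect as quitting exactly when $\omega\in C$. Optimality says that it does not pay.

**Lemma 2 (No gain from quitting).** *If player $i$'s strategy is optimal, then for every $k$-cell $C$,*
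$$\liminf_{t\to\infty}\ \sum_{\theta\in C}\pi_1(\theta)\,d^i_k(\theta)\,x^i_t(k,\theta)\ \ge\ 0. \tag{2}$$

Now suppose that $\theta$ is the lowest state in both of its cells, and that its 1-cell contains another state $\theta'$. The share of arm 1 in $\theta'$ and the share of arm 2 in $\theta$ must then sum to one in the limit. But by Lemma 2, a player who weakly prefers arm 2 in $\theta$ stops contributing to the first share, and a player who strictly prefers arm 1 in $\theta$ stops contributing to the second. So nobody is counted more than once.

A player who only slightly prefers arm 1 in $\theta$ is counted less than once. Her small gain from that arm in $\theta$ cannot cover the loss from using it much in $\theta'$. By A1, such players have positive mass, so the sum falls short of one.

**Lemma 3 (Cells are singletons).** *In equilibrium, $C_k(\theta)=\{\theta\}$ for every $k$ and $\theta$.*

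Every infinite history lies in $E_1$ or in $E_2$. Lemmas 1 and 3 therefore give $\pi^i_t(\omega)\to1$, $P^i$-almost surely. Since the prior has full support, this proves the theorem.

**Theorem 1 (Complete Learning).** *Assume A1 and A3. In any equilibrium, $P^i_\theta(\pi^i_\infty(\theta)=1)=1$ for every player $i$ and state $\theta$. In particular, every state is identified.*

The proof also covers the extension in footnote 8 of Cunha and Monte [2023], where priors differ across players and satisfy $\pi^i_1(\theta)\ge\eta>0$. One uses each player's own prior throughout and takes $\varepsilon=c\eta$ in Appendix A.3.

Efficiency of long-run choices plays no part in the argument, but it follows from the theorem.

**Corollary 1 (Efficiency).** *In equilibrium, for every $\theta$ and almost every $i$, $P^i_\theta$-almost surely each arm that player $i$ chooses infinitely often is a best arm for her in state $\theta$.*

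## Appendix A Proofs

We omit the index $i$ in proofs that concern a single player.

### A.1 Proof of Lemma 1

*Proof.* Let $\theta$ and $\theta'$ lie in different $k$-cells. We first find a set $D$ of infinite histories with
$$P_\theta(E_k\setminus D)=0\quad\text{and}\quad P_{\theta'}(D)=0. \tag{3}$$

Suppose $\theta_k\neq\theta'_k$. Let $D$ be the event that $E_k$ occurs and the average payoff from arm $k$ tends to $r_k(\theta_k)$. Given the state, successive pulls of arm $k$ read off an i.i.d. sequence, and $r_k(\theta_k)\ne r_k(\theta'_k)$ by A3. The strong law gives (3).

Otherwise, $m_t(1,\theta')-m_t(1,\theta)\not\to0$. Choose dates $t_1<t_2<\cdots$ along which $m_t(1,\theta)\to p$ and $m_t(1,\theta')\to p'\neq p$. Let $D$ be the event that the frequency of arm 1 among the actions sampled at these dates tends to $p$. Given the state, the sampled actions are independent. The strong law for independent, uniformly bounded variables gives (3).

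In both cases, $\mathbb E[\pi_\infty(\theta')\mathbf 1_D]=\pi_1(\theta')P_{\theta'}(D)=0$. Hence $\pi_\infty(\theta')=0$ almost surely on $E_k\cap\{\omega=\theta\}$. As $\Theta$ is finite, $\pi_\infty$ is concentrated on $C_k(\omega)$ almost surely on $E_k$. □

### A.2 Proof of Lemma 2

*Proof.* Let
$$\alpha_t:=(1-\delta)\sum_{s\ge t}\delta^{s-t}\mathbf 1\{a_s=k\}\quad\text{and}\quad B_t:=\{\pi_t(C)>1/2\}.$$
Consider following the given strategy, except that on $B_t$ the player uses the other arm in every period $s\ge t$. This is feasible because $B_t$ depends only on $h_t$. On $B_t$, the deviation lowers her mean payoff by $d_k(\omega)$ in each period $s\ge t$ in which she would have used arm $k$, and it changes no other mean payoff. By optimality,
$$\mathbb E\big[d_k(\omega)\,\alpha_t\,\mathbf 1_{B_t}\big]\ge0 .$$

On $E_k$, Lemma 1 gives $\mathbf 1_{B_t}\to\mathbf 1\{\omega\in C\}$ almost surely. Off $E_k$, we have $\alpha_t=0$ for all large $t$. Thus $\alpha_t(\mathbf 1_{B_t}-\mathbf 1\{\omega\in C\})\to0$ almost surely, and bounded convergence yields
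$$\liminf_{t\to\infty}\ \mathbb E\big[d_k(\omega)\,\alpha_t\,\mathbf 1\{\omega\in C\}\big]\ge0 .$$
Since $\mathbb E[\alpha_t\mid\omega=\theta]=x_t(k,\theta)$, this is (2). □

### A.3 Proof of Lemma 3

*Proof.* Suppose some state belongs to a 1-cell or a 2-cell with more than one element, and let $\theta$ be minimal among such states. Any other element of $C_1(\theta)\cup C_2(\theta)$ is also such a state. It shares a coordinate with $\theta$, so it is comparable with $\theta$, and hence lies above $\theta$.

Relabeling the arms if necessary, take $\theta'\in C_1(\theta)$ with $\theta'\neq\theta$. Put
$$\varepsilon:=c\,\pi_1(\theta')\quad\text{and}\quad z^i_t:=x^i_t(1,\theta')+x^i_t(2,\theta)\in[0,2].$$
By (1) and the definition of a cell,
$$\int_I z^i_t\,d\lambda=1+(1-\delta)\sum_{s\ge t}\delta^{s-t}\big[m_s(1,\theta')-m_s(1,\theta)\big]\ \longrightarrow\ 1. \tag{4}$$

Fix a player $i$ whose strategy is optimal, and write $d:=d^i_1(\theta)$. Since $\theta$ is lowest in both of its cells, A3 gives
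$$d^i_1\le d\ \text{ on }C_1(\theta),\qquad d^i_1(\theta')\le d-c,\qquad d^i_2\le-d\ \text{ on }C_2(\theta).$$
For arm 1 and the cell $C_1(\theta)$, the sum in (2) is therefore at most $\max\{d,0\}-\varepsilon\,x^i_t(1,\theta')$. If $d>0$, the sum for arm 2 and the cell $C_2(\theta)$ is at most $-d\,\pi_1(\theta)\,x^i_t(2,\theta)$. Lemma 2 now gives
$$\limsup_{t}x^i_t(1,\theta')\le\frac{\max\{d,0\}}{\varepsilon},\qquad\text{and}\qquad x^i_t(2,\theta)\to0\ \text{ if }d>0. \tag{5}$$

Whether $d\le0$ or $d>0$, one of the two terms of $z^i_t$ tends to zero, so $\limsup_t z^i_t\le1$. If $0<d<\varepsilon$, then (5) gives $\limsup_t z^i_t\le d/\varepsilon<1$, and by A1 this case has positive mass. By Fatou's lemma, applied to $2-z^i_t$,
$$\limsup_t\int_I z^i_t\,d\lambda\ \le\ \int_I\limsup_t z^i_t\,d\lambda\ <\ 1,$$
which contradicts (4). □

### A.4 Proof of Corollary 1

*Proof.* Fix a player whose strategy is optimal, suppose $d_k(\theta)<0$, and let $M:=\max_\Theta|d_k|$. Consider a history $h_t$ of positive probability at which she chooses $k$ with positive probability. Choosing $k$ there and then following her strategy is optimal, so it is at least as good as using the other arm forever. Its expected advantage over that alternative is at most $d_k(\theta)$ in state $\theta$, and at most $M/(1-\delta)$ in any other state. Hence
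$$0\le\pi_t(\theta)\,d_k(\theta)+\big(1-\pi_t(\theta)\big)\frac{M}{1-\delta}.$$
By Theorem 1, the right side tends to $d_k(\theta)<0$, $P_\theta$-almost surely. So in state $\theta$ she almost surely chooses $k$ only finitely often. □
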